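# Approximate MDL over Bounded-Memory Programs Is NP-Hard Above λ = 1

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum Description Length (MDL) selects a model that minimizes $\lambda\cdot L(\text{model})+L(\text{data}\mid\text{model})$. Li, Mao, Teng, and Yang (2026) proved that, for $\lambda\ge1$, a constant additive optimization error preserves finite prediction error. They left open whether such approximations can be computed. We study this question for the class of all polynomial-time next-bit predictors that carry at most $n^{1-\sigma}$ bits of state through $n$ bits of data, for any fixed $\sigma\in(0,1)$.

For every rational $\lambda>1$, we prove that approximating the MDL objective within some factor $1+\varepsilon_\lambda$ is NP-hard under randomized reductions. In particular, additive slack $o(n)$ is NP-hard. The proof uses no cryptographic assumption and no restriction on architecture.

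The picture changes at $\lambda=1$. Suppose that infinitely-often one-way functions do not exist, and that models have a public random string and a sufficiently large polynomial time bound. Then, on most inputs from any samplable distribution, exact MDL takes polynomial time for $\lambda\le1$. For $\lambda>1$, the same conditions allow factor $\lambda$, and factor $1/(1-(1-1/\lambda)^\lambda)<1.582$ if the output model may use more memory, both up to additive $o(n)$. Our hardness matches these factors to first order: for every $\theta<1$, factor $1+\theta(\lambda-1)$ is NP-hard once $\lambda>1$ is close enough to $1$.

## 1 Introduction

The MDL principle (Rissanen, 1978) turns learning into an optimization problem. Among all models $\nu$, it chooses one that minimizes

$$\lambda L(\nu)+\log\frac1{\nu(x)},$$

where $x$ is the data and $L(\nu)$ is the length of a description of $\nu$. The choice $\lambda=1$ gives the length of a two-part code. Larger values are common in statistical guarantees (Barron and Cover, 1991; Milovanov, 2024).

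Poland and Hutter (2005) showed that exact minimization gives finite cumulative prediction error. Li et al. (2026) extended this guarantee to inexact minimization. If $\lambda\ge1$ and each selected model is within $C$ bits of optimal, the cumulative expected squared error is $O(\lambda2^{C/\lambda}/w_\mu)$, where $w_\mu$ is the prior weight of the true environment. Over all estimable measures, the guarantee fails for $\lambda<1$ and for multiplicative approximation.

The purpose of allowing slack is to make optimization feasible. Li et al. therefore propose combining their theory with computationally restricted model classes. This leads to our question:

*For efficient models, how hard is it to approximate the MDL objective, and how does the answer depend on $\lambda$?*

Cryptography gives a partial answer. Pseudorandom strings have short models that no efficient algorithm can find. But such strings defeat every prediction method, and the obstacle disappears if one-way functions do not exist. We identify a second obstacle, which belongs to model selection and appears as soon as $\lambda>1$.

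### 1.1 Our contributions

A model is an arbitrary program that predicts the next bit in polynomial time and keeps $S$ bits of state between predictions. Its description and its workspace within a step are not charged to $S$. For $n$ bits of data and $S=n^{1-\sigma}$, this class includes finite-precision recurrent networks and fixed-context Transformers whose state or context is polynomially smaller than the corpus.

**Summary of main results.**

- *Hardness for every $\lambda>1$.* There is $\varepsilon_\lambda>0$ such that factor $1+\varepsilon_\lambda$ is NP-hard under randomized reductions (Theorem 3.1). On yes-instances, a polynomial-time model with constant memory scores well. On no-instances, every model with memory $n^{1-\sigma}$ scores badly, whatever the time bound.
- *A threshold that is sharp to first order.* For every $\theta<1$ and all $\lambda>1$ sufficiently close to $1$, factor $1+\theta(\lambda-1)$ is NP-hard (Theorem 3.2). Without one-way functions, factor $\lambda$ is achieved on samplable data by compressing the data and storing it in the model. Near $\lambda=1$, it is thus NP-hard to improve on memorization by any fixed fraction of its excess ratio.
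- *Algorithms without one-way functions.* On samplable data, with public randomness and a large enough time bound, exact MDL is easy for $\lambda\le1$. For $\lambda>1$, factor
$$c_\lambda:=\frac1{1-(1-1/\lambda)^\lambda}<\min\Big\{\lambda,\frac e{e-1}\Big\}$$
is achievable by a model with larger, but still sublinear, memory (Theorem 4.1). Extending our hardness beyond $c_\lambda$ would therefore derive infinitely-often one-way functions from the average-case hardness of NP.

In the table, "inversion" means that the task is easy on average exactly when infinitely-often one-way functions do not exist. The constant $S_0$ depends on the row's parameters.

| Regularization | Memory | Accuracy | Complexity |
|---|---|---|---|
| $\lambda\le1$ | any | exact | inversion |
| $\lambda>1$ | $S\ge n$ | exact | inversion |
| $\lambda>1$ | any | factor $\lambda$ | inversion |
| $\lambda>1$ | $S_0\le S\le n^{1-\sigma}$ | factor $1+\varepsilon_\lambda$ | NP-hard |
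| $1<\lambda\le\lambda_\theta$ | $S_0\le S\le n^{1-\sigma}$ | factor $1+\theta(\lambda-1)$ | NP-hard |

The statistical and computational thresholds coincide, with opposite orientations. The guarantee of Li et al. requires $\lambda\ge1$, and our hardness covers all $\lambda>1$. Only the classical value $\lambda=1$ has the first property and escapes the second.

### 1.2 Related work

Likelihood optimization is NP-hard for particular representations, such as probabilistic automata (Abe and Warmuth, 1992) and Bayesian networks (Chickering, 1996). Those proofs use the syntax of the representation and do not apply to arbitrary programs.

For programs, Hirahara (2022) proved that learning a short hypothesis from labeled examples is NP-hard. Lu and Santhanam (2024) characterized average-case NP-hardness and one-way functions by conditional probabilistic Kolmogorov complexity, under sublinear and polynomial time bounds respectively. Closest to our threshold is the work of Hirahara and Nanashima (2026) on agnostic learning. There, factor $\ell^{1-o(1)}$ captures average-case NP-hardness and factor $O(\ell)$ captures one-way functions, where $\ell$ is an advice parameter. In these problems, the examples or the conditioning string are supplied free of charge. An MDL model must pay for every bit of its data and can profit from any redundancy introduced by the reduction. We handle this unsupervised objective, and our two thresholds for the excess ratio differ by a factor arbitrarily close to $1$. Time-bounded two-part codes also underlie the epiplexity of Finzi et al. (2026).

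Our reductions use the fact that dependence between random variables need not be extractable (Gács and Körner, 1973). The quantity we analyze is a hypercontractive norm associated with the network of Gray and Wyner (1974). Its tensorization is a classical argument (Ahlswede and Gács, 1976; Beigi and Gohari, 2015). Bruno and Vaccaro (2026) proved that computing Wyner's common information is NP-hard to inverse-polynomial accuracy. We need a constant relative gap at a prescribed $\lambda$, which requires different sources.

Parts (a) and (b) of Theorem 4.1 adapt the inversion arguments of Liu and Pass (2020) and Hirahara and Nanashima (2023), together with the coding theorem of Lu, Oliveira, and Zimand (2022). The main new results are Theorems 3.1, 3.2, and 4.1(c).

## 2 Preliminaries: efficient models and approximation

Logarithms are binary, and $\lambda>0$ is a fixed rational number. Fix a universal machine with polynomial simulation overhead, on which a fixed algorithm with hard-wired data $z$ has a program of length $|z|+O(1)$. The description length of a program $p$ is $L(p):=|p|+2\lceil\log(|p|+2)\rceil$, so $\sum_p2^{-L(p)}\le1$.

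**Definition 2.1 (Bounded-Memory Model).** Fix a data length $n$, a time bound $t$, a memory bound $S$, and a public string $r\in\{0,1\}^t$. At position $i$, program $p$ receives $n$, $i$, $r$, and an $S$-bit state, initially zero. Within $t$ steps it outputs a dyadic probability for the next bit and a successor state for each value of that bit. Short states are padded with zeros. A missing or malformed output is replaced by probability $1/2$ and the zero state. This defines a distribution $\nu_p$ on $\{0,1\}^n$. We write

$$L_\lambda(p;x):=\lambda L(p)+\log\frac1{\nu_p(x)},\qquad \mathrm{OPT}_\lambda^{t,S}(x):=\min_pL_\lambda(p;x).$$

For polynomial $t$ and $S$, scores can be compared exactly in polynomial time. The public string is needed only for our algorithms. The hardness results hold with or without it.

**Definition 2.2 (NP-Hard Factor).** A factor $\rho>1$ is *NP-hard at $\lambda$* if there are constants $S_0$ and $c>0$ and a polynomial $t_0$ with the following property. For every $\sigma\in(0,1)$, a randomized polynomial-time algorithm takes a Boolean formula $\varphi$ and $1^n$, for any $n$ above some polynomial in $|\varphi|$. It outputs $x\in\{0,1\}^n$ and $s\ge cn$ such that:

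1. If $\varphi$ is satisfiable, then with probability at least $1-1/n$, some program with time $t_0(n)$ and memory $S_0$, ignoring $r$, has score at most $s$.
2. If $\varphi$ is unsatisfiable, then for each $t$, each $r$, and each $S\le n^{1-\sigma}$, with probability at least $1-1/n$ we have $\mathrm{OPT}_\lambda^{t,S}(x)>\rho s$.

**Definition 2.3 (Easy on Average).** Fix a polynomially bounded, polynomial-time computable memory bound $S(n)$. A model-selection task is *easy on average* if the following holds for every polynomial-time samplable family of distributions $D_n$ on $\{0,1\}^n$ and every polynomial $q$. For every sufficiently large polynomial $t$, some randomized polynomial-time algorithm, given $x\sim D_n$ and uniform $r$, succeeds with probability at least $1-1/q(n)$ for all large $n$.

The task of *$\rho$-approximation* is to find a program in the class with score at most $\rho\,\mathrm{OPT}_\lambda^{t,S}(x)+\sqrt n$. We say that *NP is easy on average* if every NP language, under every samplable distribution, can be decided in randomized polynomial time with any prescribed inverse-polynomial error. Throughout, "one-way" means infinitely-often one-way against uniform algorithms.

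## 3 Hardness of approximate MDL above the regularization threshold

**From programs to finite sources.** A *source* is a tuple $Z=(Z_1,\dots,Z_m)$ of jointly distributed binary strings of fixed lengths, called *documents*. Define

$$V_\lambda(Z):=-\lambda\log\max_{\nu_1,\dots,\nu_m}\mathbb E\prod_{i=1}^m\nu_i(Z_i)^{1/\lambda},\tag{1}$$

where each $\nu_i$ ranges over probability distributions. If the documents have total length $\ell$, draw $R=\lfloor n/\ell\rfloor$ independent copies of $Z$. The *corpus* lists all copies of $Z_1$, then all copies of $Z_2$, and so on, and is padded with zeros to length $n$.

**Lemma 3.1 (Source Value Bounds Every Model).** *For every $t,S,r$ and $u>0$, with probability at least $1-2^{-u}$ the corpus $x$ satisfies*

$$\mathrm{OPT}_\lambda^{t,S}(x)\ge R\,V_\lambda(Z)-mS-\lambda u.$$

Equation (1) explains the threshold. For $\lambda\le1$, the expectation is convex in each $\nu_i$, so point masses maximize it. This corresponds to memorizing every document. For $\lambda>1$, it can be better to memorize some documents and leave others random. We encode a covering problem in that choice.

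**Theorem 3.1 (Hardness for Every $\lambda>1$).** *For every rational $\lambda>1$, there is $\varepsilon_\lambda>0$ such that $1+\varepsilon_\lambda$ is NP-hard at $\lambda$. Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves additive slack $o(n)$ on all inputs, for any polynomial $t\ge t_0$ and any efficiently computable $S$ with $S_0\le S\le n^{1-\sigma}$.*

*Proof idea of Theorem 3.1.* Each vertex of a graph receives $a$ random vectors, published as $\lambda a-1$ linear combinations. Memorizing the vertex costs $\lambda a$ vector lengths, one more than leaving it random. Each edge publishes bilinear products of the vectors at its endpoints.

If one endpoint is memorized, these products are linear conditions on the other. Storing their values then almost pays for itself, because it shortens all $\lambda a-1$ published vectors. If neither endpoint is memorized, the products are expensive. The optimal score therefore tracks the minimum vertex cover. Appendix A.2 gives the details.

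**Theorem 3.2 (Memorization Is Optimal to First Order).** *For every $\theta\in(0,1)$, there is $\lambda_\theta>1$ such that $1+\theta(\lambda-1)$ is NP-hard at every rational $\lambda\in(1,\lambda_\theta]$.*

*Proof idea of Theorem 3.2.* We start from hypergraphs whose smallest cover contains either very few vertices or almost all of them. Each vertex receives a random string. Each edge publishes whether its strings form a path in a fixed sparse graph. Knowing any one string usually gives a one-bit certificate that they do not. If no string is nearly fixed, both answers remain possible. When $\lambda-1$ is small, this uncertainty costs more than memorization. See Appendix A.3.

**Remark 3.1 (Realizability).** On the yes-instances of Theorem 3.2, the corpus is a sample from the low-scoring model, conditionally on that model and up to negligible rounding. Thus it is hard even to come within $o(n)$ bits of the score of a true environment in the class. Comparison with the true environment is the only use of near-optimality in the prediction bound of Li et al.

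**Remark 3.2 (I.i.d. Models).** The argument also applies to programs that specify a single distribution on records. Present the corpus as $M=mR$ records $(i,j,Z_i^j)$, where $j$ indexes the copy. Every distribution pays at least $M\log M$ bits for the indices, and the uniform distribution attains this. The remaining cost is bounded as in Lemma 3.1 with $S=0$. Hence some additive slack $\Omega(M)$ is NP-hard for i.i.d. models, for every rational $\lambda>1$.

## 4 Algorithms for MDL in the absence of one-way functions

**Theorem 4.1 (Average-Case Algorithms).** *If one-way functions do not exist, the following tasks are easy on average.*

*(a) Finding an exact minimizer, when $\lambda\le1$ or $S\ge n$.*

*(b) Finding a program in the class with score at most $\lambda\,\mathrm{OPT}_\lambda^{t,S}(x)+O(\log n)$, when $\lambda>1$.*

*(c) Finding a program with time $t$, memory $\lceil n^{1-\sigma/2}\rceil$, and score at most*
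$$c_\lambda\,\mathrm{OPT}_\lambda^{t,S}(x)+O(n^{1-\sigma/2}),$$
*when $\lambda>1$ and $S\le n^{1-\sigma}$.*

*Proof idea of Theorem 4.1.* For (a) and (b), the desired program has inverse-polynomial posterior probability, so an inverter can find it. For (c), we cut the data into blocks, store a random subset in compressed form, and predict each remaining block from that subset. The cost of storing a $1/\lambda$ fraction is a lower bound on the optimum, up to lower-order terms. Some fraction gives a total score within $c_\lambda$ of this bound. Full proofs are in Appendix B.

**Corollary 4.1 (Two Levels of Difficulty).**

1. *Each of the following is easy on average if and only if one-way functions do not exist: exact minimization, or $\rho$-approximation for any fixed $\rho\ge1$, when $\lambda\le1$ or $S\ge n$; and $\rho$-approximation when $\rho\ge\lambda>1$.*
2. *Suppose $\rho'$ is NP-hard at $\lambda$, $1\le\rho<\rho'$, and $S_0\le S\le n^{1-\sigma}$. Then $\rho$-approximation is easy on average if and only if NP is easy on average.*
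3. *If some factor above $c_\lambda$ is NP-hard at a value $\lambda>1$, or some factor above $1$ is NP-hard at a value $\lambda\le1$, then the average-case hardness of NP implies that one-way functions exist.*

The implication in part 3 is a longstanding open problem, known as ruling out Pessiland. Since $c_\lambda<\lambda$, Theorem 3.2 cannot be extended to $\theta=1$ without resolving it.

## 5 Conclusion

For programs with polynomially sublinear memory, allowing slack does not make MDL tractable at any $\lambda>1$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Even a small multiplicative approximation is NP-hard. At $\lambda=1$, one-way functions are the only average-case obstacle to exact optimization in our model.

Two gaps remain. For fixed $\lambda$, our hardness factor $1+\varepsilon_\lambda$ is much smaller than $c_\lambda$; the bounds agree only to first order as $\lambda\downarrow1$. Our hardness results also do not cover memory $n^{1-o(1)}$. In particular, they say nothing about models that can inspect the whole corpus at each step.

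## A Proofs for hardness of approximate MDL

### A.1 Proof of Lemma 3.1 and the common reduction

Suppose $x$ begins with consecutive blocks $x^1,\dots,x^m$ at fixed positions. For each incoming state, program $p$ defines a distribution on block $i$. Let $\bar\nu_{p,i}$ be the average of these $2^S$ distributions. The actual incoming state contributes one term of the average, so

$$\nu_p(x)\le2^{mS}\prod_{i=1}^m\bar\nu_{p,i}(x^i).\tag{2}$$

*Proof of Lemma 3.1.* Here $x^i=(Z_i^1,\dots,Z_i^R)$. Factor each $\bar\nu_{p,i}$ into conditional distributions over its $R$ entries. Given the first $j-1$ copies of $Z$, the conditional distributions for copy $j$ are fixed, and that copy is independent of the past. By (1), its factor has conditional expectation at most $2^{-V_\lambda(Z)/\lambda}$. Iterating gives

$$\mathbb E\prod_i\bar\nu_{p,i}(x^i)^{1/\lambda}\le2^{-RV_\lambda(Z)/\lambda}.$$

By (2) and Kraft's inequality,

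$$\mathbb E\sum_p2^{-L_\lambda(p;x)/\lambda}=\sum_p2^{-L(p)}\,\mathbb E\,\nu_p(x)^{1/\lambda}\le2^{(mS-RV_\lambda(Z))/\lambda}.$$

Markov's inequality completes the proof. □

**Lemma A.1 (Assembling a Reduction).** *Suppose a polynomial-time map sends $\varphi$ to an efficiently samplable source $Z$ of total length $\ell$ and a number $V_{\rm yes}=\Omega(\ell)$, with the following properties for a constant $\rho'>1$.*

- *If $\varphi$ is satisfiable, then with probability at least $1-1/n$ the corpus has a polynomial-time, constant-memory model, ignoring $r$, with score at most $RV_{\rm yes}+\mathrm{poly}(|\varphi|)\,n^{2/3}$.*
- *If $\varphi$ is unsatisfiable, then $V_\lambda(Z)\ge\rho'V_{\rm yes}$.*

*Then every $\rho\in(1,\rho')$ is NP-hard at $\lambda$.*

*Proof.* Output the corpus and $s=RV_{\rm yes}+\lceil n^{3/4}\rceil$. Require $n$ to exceed a sufficiently large polynomial in $|\varphi|$, depending on $\sigma$. The first property then gives completeness. Also $RV_{\rm yes}=\Omega(n)$, while $n^{3/4}$ and $mn^{1-\sigma}+\lambda\log n$ are arbitrarily small fractions of $n$. Lemma 3.1 with $u=\log n$ gives soundness. □

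Both of our sources consist of *vertex documents* $Z_i$ and *checks* $Y=(Y_e)_e$, which are functions of the vertex documents. Each check is listed as $\lceil\lambda\rceil$ identical documents.

**Lemma A.2 (Repeated Checks).** *For such a source, there are a value $y$ and distributions $\nu_i$ for the vertex documents such that*

$$V_\lambda(Z)\ge-\lambda\log\mathbb E\Big[\mathbf 1\{Y=y\}\prod_i\nu_i(Z_i)^{1/\lambda}\Big].$$

*Proof.* Take maximizers in (1) and put $K=\lceil\lambda\rceil$. The distributions $\mu_1,\dots,\mu_K$ for the copies of one check satisfy

$$\prod_j\mu_j(z)^{1/\lambda}\le\prod_j\mu_j(z)^{1/K}\le\frac1K\sum_j\mu_j(z).$$

So the product of all check factors is bounded by a probability distribution on $y$. Bound the resulting average over $y$ by its largest term. □

### A.2 Proof of Theorem 3.1

We use the following consequence of the PCP theorem (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). There are constants $d$ and $\zeta>0$ such that, given an $N$-vertex graph of maximum degree $d$ and an integer $\tau\le N$, it is NP-hard to distinguish minimum vertex cover at most $\tau$ from minimum vertex cover at least $\tau+\zeta N$.

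**Parameters.** Fix $\eta\le\zeta/8$ with $1/\eta$ an integer. Let $g$ be a sufficiently large multiple of both $4/\eta$ and the denominator of $\lambda$. Set

$$\gamma=9/\eta,\qquad a=g^2,\qquad b=\lambda a-1,\qquad \Delta=g^3,\qquad k=\eta a.$$

Then $b\ge a$. Let $\mathbb F$ be the field of size $2^f$, where $f=\lceil\log b\rceil$. A vector in $\mathbb F^\Delta$ is written as $W=f\Delta$ bits, using a basis over $\mathbb F_2$. All these parameters are independent of the graph. For large $g$,

$$d\gamma a\le\eta\Delta,\qquad \lambda b\log(2W+2)\le\eta W,\qquad 1+\eta\Delta-\frac{\eta^2W\Delta}4<-2Wg^2.\tag{3}$$

**Lemma A.3 (Bilinear Checks Are Hard to Fix).** *There is a bilinear map $h:\mathbb F^\Delta\times\mathbb F^\Delta\to\mathbb F^\gamma$ with the following property. Let $\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_k$ be independent, each uniform on a subset of $\mathbb F^\Delta$ of size at least $2^{\eta W}$. Then, for every array $(y_{ij})$,*

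$$\Pr\big[h(\alpha_i,\beta_j)=y_{ij}\text{ for all }i,j\big]\le2^{-2W}.$$

*Proof.* Put $u=\eta\Delta/4$. A uniformly random bilinear map vanishes on a given pair of $u$-dimensional subspaces with probability $|\mathbb F|^{-\gamma u^2}$. There are at most $|\mathbb F|^{2u\Delta}$ such pairs, and $\gamma u>2\Delta$. Fix an $h$ that vanishes on none of them.

Suppose the probability $\pi$ in the statement exceeds $2^{-2W}$. Draw $g$ independent copies of the tuple $\alpha$ and $g$ of the tuple $\beta$. Two applications of Jensen's inequality show that all $g^2$ pairs of tuples satisfy the equations with probability at least $\pi^{g^2}>2^{-2Wg^2}$.

The copies of $\alpha$ contain $gk=\eta\Delta$ independent random vectors. Suppose their rank is below $\eta\Delta/2$. Then at least $\eta\Delta/2$ of them lie in the span of their predecessors while that span has dimension below $\eta\Delta/2$. At any one position, this event has conditional probability at most $2^{\eta W/2}/2^{\eta W}$. A union bound over sets of positions shows that low rank has probability at most $2^{\eta\Delta-\eta^2W\Delta/4}$. The same holds for $\beta$.

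By (3), there is an outcome in which all equations hold and both ranks are at least $\eta\Delta/2$. Subtract the first copy of each $\alpha_i$ from its other copies. These differences span a space of dimension at least $\eta\Delta/2-k\ge u$. The equations imply that $h$ vanishes between this space and the span of the copies of the $\beta_j$. This contradicts the choice of $h$. □

*Proof of Theorem 3.1.*

**Step 1: Construct the source.** Choose Vandermonde vectors $c_1,\dots,c_b\in\mathbb F^a$, any $a$ of which form a basis. For each vertex $v$, draw an independent uniform matrix $X_v\in\mathbb F^{\Delta\times a}$. Its documents are $Z_{v,j}=X_vc_j$ for $j\in[b]$. Any $a$ of these are independent and uniform. Orient the edges arbitrarily. The check of an edge $e=(u,v)$ is

$$Y_e=\big(h(Z_{u,i},Z_{v,j})\big)_{i,j\in[b]}.$$

The total length of the source is $O(N)$.

**Step 2: A small cover gives a good model.** Let $C$ be a cover of size at most $\tau$. The program contains the graph, the set $C$, and the following data for each of the $R$ copies.

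For $v\in C$, it stores $X_v$ and predicts the documents of $v$ with certainty. This costs $\lambda aW=(b+1)W$.

For $v\notin C$, every neighbor is in $C$. Substituting the columns of the neighbors' matrices into the appropriate argument of $h$ gives at most $d\gamma a$ linear functionals on $\mathbb F^\Delta$. Let $\kappa_v$ be their rank. The program stores the values of a canonically chosen basis of these functionals on the $a$ columns of $X_v$. This takes $a\kappa_vf$ bits.

By bilinearity, the stored data determine every check. For $v\notin C$, they also confine each $Z_{v,j}$ to a known affine subspace of size $2^{W-\kappa_vf}$. The model predicts uniformly on that subspace. The total cost of $v$ is

$$\lambda a\kappa_vf+b(W-\kappa_vf)=bW+\kappa_vf\le(b+\eta)W,$$

by (3). All next-bit probabilities belong to $\{0,1/2,1\}$ and are computed by linear algebra. The state holds only the prefix of the current vertex document, which has at most $W$ bits. Checks and padding are predicted with certainty. Thus the first condition of Lemma A.1 holds with

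$$V_{\rm yes}=(bN+\tau+\eta N)W.$$

**Step 3: Replace distributions by sets.** Now suppose that every cover has size at least $\tau+\zeta N$. Take $y$ and the distributions from Lemma A.2.

For a distribution $\nu$ on $\mathbb F^\Delta$, let $A^w$ consist of its $2^w$ most likely points. The point of rank $i$ has probability at most $1/i$. Taking $w=\lceil\log i\rceil$ shows that

$$\nu(z)^{1/\lambda}\le2\sum_{w=0}^W2^{-w/\lambda}\,\mathbf 1\{z\in A^w\}.$$

Apply this to all $bN$ vertex documents, expand the product, and keep the largest expectation. By (3), there are sets $A_{v,j}$ of sizes $2^{w_{v,j}}$ such that

$$V_\lambda(Z)\ge\sum_{v,j}w_{v,j}-\lambda\log\Pr\big[Y=y,\ Z_{v,j}\in A_{v,j}\text{ for all }v,j\big]-\eta NW.$$

Let $J_v$ index the $a$ smallest values of $w_{v,j}$, and let $\bar w_v$ be their mean. Then $\sum_jw_{v,j}\ge b\bar w_v$. The event that $Z_{v,j}\in A_{v,j}$ for all $v$ and all $j\in J_v$ has probability $\prod_v2^{-a(W-\bar w_v)}$. Conditioned on this event, those documents are independent and uniform on their sets. Let $\pi$ be the conditional probability of $Y=y$. Since $\lambda a=b+1$, we obtain

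$$V_\lambda(Z)\ge bNW+\sum_v(W-\bar w_v)+\lambda\log\frac1\pi-\eta NW.\tag{4}$$

**Step 4: Extract a cover.** Call $v$ *open* if $\bar w_v\ge2\eta W$, and *closed* otherwise. An open vertex has at least $k=\eta a$ indices $j\in J_v$ with $w_{v,j}\ge\eta W$.

Let $M$ be a maximal matching among the open vertices. By Lemma A.3, each edge $e\in M$ satisfies $Y_e=y_e$ with conditional probability at most $2^{-2W}$. These events involve disjoint vertices and are independent. Hence $\log(1/\pi)\ge2W|M|$.

The closed vertices and the endpoints of $M$ form a cover. Each closed vertex contributes at least $(1-2\eta)W$ to the sum in (4). Therefore

$$V_\lambda(Z)\ge(bN+\tau+\zeta N-3\eta N)W\ge V_{\rm yes}+\frac{\zeta NW}2.$$

Since $V_{\rm yes}\le(b+2)NW$, Lemma A.1 proves hardness with $\varepsilon_\lambda=\zeta/(3(b+2))$.

Finally, a program found with slack $o(n)$ has score at most $(1+\varepsilon_\lambda)s$ on yes-instances. No program has such a score on no-instances. Evaluating the score therefore decides satisfiability with bounded error. □

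### A.3 Proof of Theorem 3.2

We need a covering problem with an extreme gap. Dinur et al. (2005) proved such a gap with nearly optimal edge size. We need bounded degree but allow any constant edge size, for which there is a short proof.

**Lemma A.4 (Hypergraph Cover).** *Let $1/\eta\ge2$ be an integer. There are constants $k,d$ such that, for $N$-vertex hypergraphs with edge sizes in $[2,k]$ and maximum degree $d$, it is NP-hard to distinguish these cases:*

- *some set of at most $\eta N$ vertices meets every edge;*
- *every set of at least $2\eta N$ vertices contains an edge.*

*Proof.* We use Label Cover (Arora et al., 1998; Raz, 1998), in the regular form of Feige (1998). An instance is a biregular bipartite graph with a map $\pi_{uv}$ from left labels $[Q]$ to right labels on each edge. An edge is satisfied if its map sends the label of $u$ to the label of $v$. For suitable constant degrees and alphabets, it is NP-hard to distinguish full satisfiability from value below $\eta^5$. By duplicating labels, assume that $\eta Q\ge2$ is an integer.

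Create a vertex $(u,w)$ for each left vertex $u$ and tuple $w\in[Q]^{\eta Q}$. Call a family $\mathcal F$ of tuples *dense* if it contains at least an $\eta$ fraction of all tuples. Let $\mathrm{miss}(\mathcal F)$ be the set of labels appearing in none of its tuples. For dense $\mathcal F$,

$$\eta\le\big(1-|\mathrm{miss}(\mathcal F)|/Q\big)^{\eta Q},$$

so $|\mathrm{miss}(\mathcal F)|\le\eta^{-2}$.

Consider a right vertex $v$, two possibly equal neighbors $u,u'$, and dense families $\mathcal F,\mathcal F'$. Add the edge $(\{u\}\times\mathcal F)\cup(\{u'\}\times\mathcal F')$ whenever $\pi_{uv}(\mathrm{miss}(\mathcal F))$ and $\pi_{u'v}(\mathrm{miss}(\mathcal F'))$ are disjoint. Edge sizes are at least $2$, and both sizes and degrees are bounded by constants.

Given a satisfying labeling, take all $(u,w)$ for which $w$ contains the label of $u$. This is at most an $\eta$ fraction of the vertices. If it avoided an edge, both projected sets would contain the label of $v$, which is impossible.

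Conversely, suppose a set of at least $2\eta N$ vertices contains no edge. Its section $\mathcal F_u$ is dense for at least an $\eta$ fraction of the left vertices $u$. For any two such neighbors of $v$, equal or not, the projected sets intersect. In particular, they are nonempty.

Label each such $u$ uniformly from $\mathrm{miss}(\mathcal F_u)$. For each $v$ with such a neighbor, fix one, $u'$, and label $v$ by projecting an independent uniform element of $\mathrm{miss}(\mathcal F_{u'})$. Every edge at a vertex with a dense section is satisfied with probability at least $\eta^4$. The Label Cover value is therefore at least $\eta^5$. □

*Proof of Theorem 3.2.* Choose $\eta<(1-\theta)/11$ with $1/\eta$ an integer, and take $k,d$ from Lemma A.4. Put $\beta=\eta/(dk)$.

**Step 1: Construct the source.** For a large constant $W\ge\max\{d,2\}/\eta$, there is a symmetric relation $\Gamma$ on $\{0,1\}^W$ such that:

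(i) each string is related to at most a $\beta$ fraction of all strings;

(ii) whenever $|A|,|B|\ge2^{\eta W-1}$, the set $A\times B$ meets both $\Gamma$ and its complement.

Indeed, include each unordered pair, including loops, independently with probability $\beta/2$. A Chernoff bound gives (i) with probability tending to $1$. With $u=\lceil2^{\eta W-1}\rceil$, property (ii) fails with probability at most $2\cdot2^{2Wu}(1-\beta/2)^{u^2/2}$, which tends to $0$.

Set $\lambda_\theta=1+\eta2^{-2kW}/(kW)$. Fix a rational $\lambda\in(1,\lambda_\theta]$ and write $\delta=\lambda-1$.

Each vertex $v$ has one independent uniform document $X_v\in\{0,1\}^W$. Order the vertices within each edge. The check $Y_e$ is $1$ if the strings of every two consecutive vertices of $e$ are related by $\Gamma$, and is $0$ otherwise.

If the strings of $e$ range over sets $A_1,A_2,\dots$, each of size at least $2^{\eta W}$, then $Y_e$ takes both values. The value $0$ is immediate from (ii). For the value $1$, suppose at least $2^{\eta W-1}$ elements of $A_i$ are endpoints of paths through $A_1,\dots,A_i$. By (ii), fewer than $2^{\eta W-1}$ elements of $A_{i+1}$ have no neighbor among them. So the same statement holds for $A_{i+1}$, and induction gives a full path.

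**Step 2: A small cover gives a good model.** Let $C$ be a cover of size at most $\eta N$. Define a transcript $\Pi$ as follows. First reveal $X_u$ for all $u\in C$. Then, for each edge $e$, take a fixed pair of consecutive vertices $u,v$ with $u\in C$, and reveal whether $(X_u,X_v)\in\Gamma$. If so, also reveal all strings of $e$.

The transcript determines every check. Transcripts form a prefix-free set, so their entropy is at most their expected length. There are at most $dN$ edges, and (i) gives

$$H(\Pi)\le\eta NW+dN(1+\beta kW)\le3\eta NW.$$

Given the earlier transcript bits, each new bit depends on a single document. Thus, conditioned on any transcript prefix, $(X_v)_v$ is uniform on an explicitly computable product set. For the complete transcript this set has size $2^{NW-I}$, where $I=\log(1/\Pr[\Pi])$.

Store the $R$ transcripts by arithmetic coding, using at most $\sum_jI_j+2$ bits. Their conditional bit probabilities are ratios of sizes of subsets of $\{0,1\}^W$, so decoding takes polynomial time. Predict each vertex document uniformly on its factor of the product set, and predict checks and padding with certainty. This needs $W$ bits of state. Rounding the probabilities to $n$ binary digits costs $O(1)$ bits in total.

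The score is at most

$$RNW+\delta\sum_jI_j+\mathrm{poly}(|\varphi|)+O(\log n).$$

The $I_j$ are independent, lie in $[0,NW]$, and have mean $H(\Pi)$. By Hoeffding's inequality, the first condition of Lemma A.1 holds with

$$V_{\rm yes}=(1+3\eta\delta)NW.$$

**Step 3: Bound every model on no-instances.** Take $y$ and $(\nu_v)$ from Lemma A.2. Define

$$\Xi_v=\sum_z\nu_v(z)^{1/\lambda},\qquad \mu_v=\nu_v^{1/\lambda}/\Xi_v.$$

Jensen's inequality gives $\Xi_v^{-\lambda}=\sum_z\mu_v(z)^{1+\delta}\ge2^{-\delta H(\mu_v)}$. Let $\pi$ be the probability of $Y=y$ when the $X_v$ are drawn independently from the $\mu_v$. The expectation in Lemma A.2 equals $2^{-NW}\pi\prod_v\Xi_v$. Hence

$$V_\lambda(Z)\ge\lambda NW-\delta\sum_vH(\mu_v)+\lambda\log\frac1\pi.\tag{5}$$

Call $v$ *open* if at least $2^{\eta W}$ strings have $\mu_v$-probability at least $2^{-2W}$. Strings of smaller probability have total mass at most $2^{-W}$. So a vertex that is not open satisfies

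$$H(\mu_v)\le1+\eta W+W2^{-W}\le2\eta W.$$

If fewer than $3\eta N$ vertices are open, then $\sum_vH(\mu_v)\le5\eta NW$.

Otherwise, the no-case of Lemma A.4 lets us greedily choose at least $\eta N/k$ disjoint edges of open vertices. By Step 1, each of their checks takes each value with probability at least $2^{-2kW}$. These checks are independent, so

$$\log\frac1\pi\ge\frac{\eta N}k\,2^{-2kW}\ge\delta NW\ge\delta\sum_vH(\mu_v).$$

In both cases, (5) gives $V_\lambda(Z)\ge(1+(1-5\eta)\delta)NW$. Therefore

$$\frac{V_\lambda(Z)}{V_{\rm yes}}\ge1+\frac{(1-8\eta)\delta}{1+3\eta\delta}\ge1+(1-11\eta)\delta>1+\theta\delta.$$

Lemma A.1 finishes the proof. □

## B Proofs for the average-case algorithms

Fix a samplable distribution $D=D_n$ whose sampler uses $T=\mathrm{poly}(n)$ random bits. We say that a statement holds *typically* if its failure probability can be made smaller than any prescribed inverse polynomial. Running times and the constants in $O(\log n)$ may depend on that polynomial.

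We use the theorem of Impagliazzo and Luby (1989) in the following form. Suppose one-way functions do not exist. For every samplable pair $(A,B)$ and polynomial $q$, there is a randomized polynomial-time algorithm $\mathrm{Inv}$ such that $(A,\mathrm{Inv}(A))$ is within statistical distance $1/q(n)$ of $(A,B)$ for all large $n$.

### B.1 Coding, listing, and next-bit estimation

**Lemma B.1.** *For a sufficiently large polynomial $t$, the following typically hold for $x\sim D$ and uniform $r$.*

1. *Every program satisfies $L_1(p;x)\ge\log(1/D(x))-O(\log n)$.*
2. *Some program that uses no state has $\nu_p(x)=1$ and $L(p)\le\log(1/D(x))+O(\log n)$.*
3. *If one-way functions do not exist, then for each constant $c$, a polynomial-time algorithm outputs a list containing every program with $L_1(p;x)\le\log(1/D(x))+c\log n$.*

*The same statements hold for data of any polynomial length.*

*Proof.* For part 1, the ratio $\sum_p2^{-L(p)}\nu_p(x)/D(x)$ has expectation at most $1$. Apply Markov's inequality.

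For part 2, fix an inverse polynomial $\delta$ and put $j=\lceil\log(1/(\delta D(x)))\rceil$. Read a uniform affine map $\mathbb F_2^j\to\mathbb F_2^T$ from $r$. Its values are uniform and pairwise independent. By Chebyshev's inequality, with probability at least $1-\delta$, one of them makes the sampler output $x$. The program stores the corresponding $j$-bit input and recomputes $x$ at each position.

For part 3, call $p$ *good* for $(r,x)$ if $2^{-L(p)}\nu_p(x)\ge D(x)/n^c>0$. Good programs have length at most $T+c\log n$. Sample $r$, then a program of at most this length with probability $2^{-L(p)}$, and then $x\sim\nu_p$. Assign the remaining probability to a dummy outcome. Let $\xi_r(x)$ be the marginal probability of $x$ given $r$. Choose $\mathrm{Inv}$ to sample $p$ from $(r,x)$ with joint statistical error at most $\delta/(2n^c)$.

Under $D$, we have $\xi_r(x)\le D(x)/\delta$ except with probability $\delta$. Call a pair satisfying this inequality *bad* if some good $p$ is returned by $\mathrm{Inv}$ with probability below $\delta/(2n^c)$. For such a triple $(r,x,p)$, the true joint probability exceeds the simulated one by at least $2^{-t}D(x)/(2n^c)$. Summing shows that bad pairs have probability at most $\delta$ under $D$.

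On all remaining pairs, every good program is returned with probability at least $\delta/(2n^c)$. There are then at most $2n^c/\delta$ of them, and polynomially many calls find them all with high probability. □

**Lemma B.2.** *Suppose one-way functions do not exist, and $(A,B)$ is samplable with $B$ a string of a known length at most $n$. There is a randomized polynomial-time next-bit predictor that, given $A$, typically assigns $B$ probability at least $\Pr[B\mid A]/4$.*

*Proof.* Apply the inversion theorem to $((A,i,B_{<i}),B_i)$ with uniform $i$. By repeated sampling, we can typically estimate all conditional bit probabilities along $B$ within $\delta/n^2$. Except with probability $2\delta$, every realized bit has true conditional probability at least $\delta/n$. Each estimate is then at least $1-1/n$ times the true value, and $(1-1/n)^n\ge1/4$. □

A model implements this predictor by reading its random bits from $r$.

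### B.2 Proof of Theorem 4.1

*Proof of (a).* Let $p^*$ be a minimizer. If $\lambda\le1$, Lemma B.1(2) typically gives

$$\lambda L_1(p^*;x)\le L_\lambda(p^*;x)\le\lambda\log\frac1{D(x)}+O(\log n).$$

If $\lambda>1$ and $S\ge n$, a constant-length program can keep the whole prefix and run the predictor of Lemma B.2. Then typically

$$L_1(p^*;x)\le L_\lambda(p^*;x)\le\log\frac1{D(x)}+O(1).$$

In either case, the list of Lemma B.1(3) contains $p^*$. Return a member of the list with the lowest score. □

*Proof of (b).* The list typically contains the program of Lemma B.1(2), whose score is at most $\lambda\log(1/D(x))+O(\log n)$. By Lemma B.1(1), $\log(1/D(x))\le\mathrm{OPT}_\lambda^{t,S}(x)+O(\log n)$. □

*Proof of (c).* Let $m$ be the least multiple of the numerator of $\lambda$ that is at least $n^{\sigma/2}$. Cut $x$ into $m$ nearly equal blocks. For $J\subseteq[m]$, let $x^J$ denote the blocks indexed by $J$, and put

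$$I(J)=\log\frac1{\Pr_{X\sim D}[X^J=x^J]}\in[0,T].$$

Let $I_j$ be the mean of $I(J)$ over sets of size $j$. In particular, $I_0=0$.

**Step 1: Build a model from a subset.** Choose $j$ uniformly in $\{0,\dots,m-1\}$, then choose $J$ uniformly among sets of size $j$. (Rounding these choices to dyadic probabilities has a negligible effect.) The pair $(J,x^J)$ is samplable, with information content $I(J)+O(m)$. By Lemma B.1(2) and (3), we typically find a program of length $I(J)+O(m+\log n)$ that prints this pair.

The new model predicts the blocks in $J$ with certainty. On each other block $i$, it uses Lemma B.2 for the pair $((J,x^J,i),x^i)$, with a separate segment of $r$. Its state holds only the current block. Typically its score is at most $G(J)+O(m+\log n)$, where

$$G(J)=\lambda I(J)+\sum_{i\notin J}\big(I(J\cup\{i\})-I(J)\big).$$

The mean of $G(J)$ over sets of size $j$ is

$$G_j=\lambda I_j+(m-j)(I_{j+1}-I_j).$$

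Let $G^*=\min_{j<m}G_j$. Since $0\le G(J)\le(\lambda+m)T$, Markov's inequality shows that $G(J)\le G^*+1$ with inverse-polynomial probability. Try polynomially many sets $J$, making the other failure probabilities small enough for a union bound. The best resulting model typically has score at most $G^*+O(m+\log n)$.

**Step 2: Bound the optimum from below.** For fixed $J$ and $r$, the function $\sum_p2^{-L(p)}\prod_{i\in J}\bar\nu_{p,i}$ has total mass at most $1$. Here the averages are those in (2), for memory $S$. By Markov's inequality, typically every $p$ satisfies

$$I(J)\le L(p)+\sum_{i\in J}\log\frac1{\bar\nu_{p,i}(x^i)}+O(\log n).$$

A second application of Markov's inequality shows that, for typical $(x,r)$, this holds for all but a $1/T$ fraction of the sets of size $m/\lambda$. The exceptional sets contribute at most $1$ to $I_{m/\lambda}$. Take $p$ to be a minimizer, average over $J$, and use (2). This yields

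$$\lambda I_{m/\lambda}\le\mathrm{OPT}_\lambda^{t,S}(x)+mS+O(\log n).\tag{6}$$

**Step 3: Compare the bounds.** We use a recurrence familiar from greedy coverage algorithms (Nemhauser et al., 1978). Put $u_j=G^*-\lambda I_j$. The inequality $G_j\ge G^*$ gives

$$u_{j+1}\le\Big(1-\frac\lambda{m-j}\Big)u_j.$$

For large $m$, these multipliers are positive for every $j<m/\lambda$. Since $u_0=G^*\ge0$, induction and Bernoulli's inequality give

$$u_{m/\lambda}\le G^*\prod_{j<m/\lambda}\Big(1-\frac1{m-j}\Big)^\lambda=G^*\Big(1-\frac1\lambda\Big)^\lambda.$$

Thus $G^*\le c_\lambda\,\lambda I_{m/\lambda}$. Combine this with (6) and Step 1. The additive terms satisfy $mS+m+\log n=O(n^{1-\sigma/2})$. □

### B.3 Proof of Corollary 4.1

*Part 1.* Theorem 4.1 gives one direction. Conversely, a one-way function gives a generator from $\lfloor\sqrt n\rfloor$ bits to $n$ bits that is pseudorandom for infinitely many $n$ (Håstad et al., 1999). For a large polynomial $t$, each output has a model that uses no state and has score $O(\sqrt n)$. An algorithm for any of the listed tasks would find a model with score $O(\sqrt n)$ on most outputs, for all large $n$. On uniform strings, Lemma B.1(1) shows that all scores are typically $\Omega(n)$. Evaluating the returned score would break the generator.

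*Part 2.* If NP is easy on average, so are NP search problems (Ben-David et al., 1992). For each integer threshold up to $n+O(1)$, search for a program with score at most that threshold. Such programs have length $O(n)$, and the fair-coin model meets the largest threshold. A union bound shows that the best program found is typically within $1$ of optimal.

Conversely, take an NP language and a samplable distribution of instances. Convert the instances to formulas and apply Definition 2.2, with $n$ a sufficiently large polynomial in the instance parameter. This gives a samplable distribution of corpora. Run the $\rho$-approximation algorithm on it, with a large enough $t$. On yes-instances, the returned score is typically at most $\rho s+\sqrt n\le\rho's$. On no-instances, every score is typically above $\rho's$. This decides the language with any prescribed inverse-polynomial error.

*Part 3.* Assume that one-way functions do not exist, and repeat the preceding reduction. For $\lambda\le1$, use Theorem 4.1(a). For $\lambda>1$, use Theorem 4.1(c) with $\sigma=1/2$, and run the reduction with $\sigma=1/5$. The yes-model belongs to the algorithm's comparison class. The returned model has memory $\lceil n^{3/4}\rceil\le n^{4/5}$, so soundness applies to it. The additive error is $o(s)$. Hence NP is easy on average, which is the contrapositive of the claim. □
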